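\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{openproblem}{Open Problem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\Aff}{\mathcal A}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}

\begin{document}
\title{\textbf{Affine Operators Are Not the Worst Case for Deterministic Methods on Monotone Variational Inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We show that affine operators are not the hardest monotone Lipschitz operators for deterministic methods that learn the operator by evaluating it, in an infinite-dimensional Hilbert space. For strongly monotone Lipschitz equations, the optimal linear rate is strictly worse than the optimal rate on affine equations at every condition number $\kappa>1$. The loss persists as $\kappa\to\infty$: the leading constant of the complexity strictly exceeds its affine value $3\sqrt3/4$. A corresponding separation holds for the gap function of merely monotone variational inequalities on a ball. More generally, for strongly monotone Lipschitz classes described by finitely many discs and half-planes, we prove that affine operators determine the optimal rate if and only if the intersection of these sets is a disc. The lower bounds allow any fixed number of parallel evaluations per round. In the other direction, we construct a one-call reflected method with finite memory that converges weakly for every solvable monotone $L$-Lipschitz equation with a step larger than $2\varphi^{-5/2}/L$, where $\varphi$ is the golden ratio. No method with a single extrapolation weight admits such a step. The margins we obtain are very small, and the exact nonlinear constant remains open.
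\end{abstract}

\section{Introduction}
\subsection{The problem and the oracle model}
Let $\HH$ be an infinite-dimensional real Hilbert space, $C\subseteq\HH$ closed and convex, and $B\colon\HH\to\HH$ monotone and $L$-Lipschitz. The variational inequality is
\begin{equation}\label{eq:vi}
\text{find } z\in C \text{ such that } \inner{B(z)}{x-z}\ge0\quad\forall x\in C .
\end{equation}
Except in Section~\ref{sec:gap} we take $C=\HH$, so that \eqref{eq:vi} is the equation $B(z)=0$.

The limits of first-order methods for \eqref{eq:vi} are usually located by testing affine operators. Shehu \cite[Section~10]{shehu} identifies $\lambda L=1/\sqrt3$ as the affine step-size threshold of the reflected gradient method and conjectures that nonlinear operators are no worse. He also shows that the rotation restricts every method with a single extrapolation weight to $\lambda L\le2\varphi^{-5/2}\approx0.6006$, where $\varphi=(1+\sqrt5)/2$. Two questions follow. Do affine operators still decide the worst case when the method is arbitrary? Can longer memory pass the golden-ratio constant on nonlinear problems? We answer the first question negatively and the second affirmatively.

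A \emph{$p$-call method} starts from a point $x_0$ and works in rounds. In round $k\ge1$ it chooses $p$ points of $\HH$, receives the values of $B$ there, and outputs a point $x_k$. Each choice is an arbitrary deterministic function of the values already received. Adaptive steps, line searches, unlimited memory and points outside the span of earlier values are all allowed. For a class $\mathcal G$ of operators, each with a unique zero $z$, put
\[
\rho_p(\mathcal G)=\limsup_{N\to\infty}\Bigl(\inf_{\text{$p$-call methods}}\ \sup_{B\in\mathcal G,\ z\ne x_0}\frac{\|x_N-z\|}{\|x_0-z\|}\Bigr)^{1/N},
\qquad
K_p(\mathcal G)=\frac1{\ln(1/\rho_p(\mathcal G))}.
\]
Thus $K_p$ is the optimal number of rounds per reduction of the error by the factor $e$. We write $\FF_\kappa$ for the $1$-Lipschitz, $\kappa^{-1}$-strongly monotone operators and $\Aff_\kappa$ for the affine ones among them. Throughout,
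\[
c_\star=\frac{3\sqrt3}{4}\approx1.299 .
\]

\subsection{Contributions}
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item \textbf{Exactly when affine operators are worst.} Strong monotonicity, Lipschitz continuity and cocoercivity each correspond to a disc or a half-plane in $\mathbb C$. Suppose that finitely many such sets intersect in a compact set $\Omega$ with nonempty interior in the open right half-plane. Theorem~\ref{thm:main} shows that the resulting class has the same optimal rate as its affine members if and only if $\Omega$ is a disc. In particular,
\[
\rho_p(\FF_\kappa)>\rho_1(\Aff_\kappa)\qquad\text{for all }\kappa>1\text{ and }p\ge1 .
\]
\item \textbf{A separation that survives ill-conditioning.} One has $K_p(\Aff_\kappa)/\kappa\to c_\star$. For each fixed $p$, the lower limit of $K_p(\FF_\kappa)/\kappa$ is strictly larger (Theorem~\ref{thm:uniform}).
\item \textbf{Mere monotonicity.} On the unit ball with $L=1$, the optimal gap after $N$ rounds is $(c_\star+o(1))/(2N)$ for affine monotone operators. For nonlinear ones the leading constant is strictly larger (Theorem~\ref{thm:gap}).
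\item \textbf{Memory passes the golden-ratio step.} A fixed finite filter makes the unconstrained reflected method converge on all solvable monotone $L$-Lipschitz equations with $\lambda L>2\varphi^{-5/2}$ (Theorem~\ref{thm:filter}).
\end{enumerate}
Items (ii) and (iv) exclude both natural candidates for the optimal constant:
\begin{equation}\label{eq:summary}
1.299\approx\frac{3\sqrt3}{4}<\liminf_{\kappa\to\infty}\frac{K_1(\FF_\kappa)}\kappa
\le\limsup_{\kappa\to\infty}\frac{K_1(\FF_\kappa)}\kappa<\frac{\varphi^{5/2}}2\approx1.665 .
\end{equation}

The lower bounds rest on the following idea. A classical hard instance is a Toeplitz operator that reveals one new coordinate per round. We use a harder Toeplitz operator that would reveal two, and cancel the second coordinate, at the queried points only, by scalar nonlinearities. Monotonicity and the Lipschitz bound are tight on different bands of frequencies, so the nonlinearities can be rescaled differently on the two bands. This freedom shears the finite set of queries and makes the required slopes as small as we wish.

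\subsection{Related work}
The extragradient and optimistic methods show that $K_1(\FF_\kappa)=O(\kappa)$ \cite{tseng,mokhtari}, so no separation by more than a constant factor is possible. One-call methods go back to Popov \cite{popov} and Malitsky \cite{malitsky}. Step-size thresholds for a one-parameter family of such methods are given in \cite{ou}.

All earlier lower bounds for these Euclidean classes that we know of use affine operators \cite{ny,ouyang,azizian,zhang,yoon}. The affine rate is a classical quantity of potential theory \cite{env}. For $\Aff_\kappa$ it was computed in \cite{bgt}, and the constant $c_\star$ appears in the comparison of quadratic min--max problems with affine variational inequalities in \cite{shugart}. For contractions, which correspond to a single disc, Park and Ryu \cite{park} found the exact complexity, with an affine worst case. Parts (a) and (b) of Theorem~\ref{thm:main} are therefore known in substance, and part (c) is the new assertion.

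In smooth strongly convex minimization, quadratics are known not to be the worst case \cite{drori}. That proof relies on an exact interpolation theorem. For monotone Lipschitz operators the pairwise inequalities do not guarantee an extension \cite{rtbg}, so we construct the operator on the whole space directly. Nonlinear counterexamples to particular methods, as in \cite{lessard,goujaud}, do not give bounds for all methods.

We describe classes by planar sets as in the theory of scaled relative graphs \cite{srg}, and we use the resisting rotation of Nemirovski and Yudin \cite{ny}. The rescalings in Lemma~\ref{lem:class} are analogous to the scalings of robust control \cite{doyle}. Section~\ref{sec:filter} uses a multiplier of Zames--Falb type \cite{zf,lessard}.

\medskip\noindent\emph{Organization.}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:lemmas} and~\ref{sec:instance} build the hard instance, and Sections~\ref{sec:main} and~\ref{sec:gap} derive the separations. Section~\ref{sec:filter} constructs the filter, and Section~\ref{sec:discussion} records what remains open.

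\section{Preliminaries}\label{sec:prelim}
A \emph{region} is a compact set $\Omega=D_1\cap\dots\cap D_J\subset\mathbb C$ with nonempty interior, where $D_j=\{d_j\ge0\}$ and
\[
d_j(\omega)=r_j-|\omega-c_j|\qquad\text{or}\qquad d_j(\omega)=\pm(\Re\omega-c_j),\qquad c_j\in\R .
\]
Each $d_j$ is concave and $1$-Lipschitz. The class $\FF(\Omega)$ consists of the maps $B$ that satisfy, for each $j$ and all $x,x'$, with $v=x-x'$,
\begin{equation}\label{eq:class}
\|B(x)-B(x')-c_jv\|\le r_j\|v\|\qquad\text{or}\qquad\pm\inner{B(x)-B(x')-c_jv}{v}\ge0,
\end{equation}
respectively. Its affine members form $\Aff(\Omega)$.

Condition \eqref{eq:class} says that $D_j$ contains the complex numbers with modulus $\|B(x)-B(x')\|/\|v\|$ and real part $\inner{B(x)-B(x')}{v}/\|v\|^2$. Hence the class depends only on $\Omega$, and we may assume that no $D_j$ contains another. If $\Omega\subset\{\Re\omega>0\}$, each $B\in\FF(\Omega)$ is strongly monotone and Lipschitz, so it has a unique zero. The main examples are
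\[
\Omega_\kappa=\{|\omega|\le1,\ \Re\omega\ge\kappa^{-1}\},\qquad
\Omega_\infty=\{|\omega|\le1,\ \Re\omega\ge0\}.
\]

Let $\Psi$ be the conformal map of the unit disc onto the exterior of $\Omega$ with
\[
\Psi(\zeta)=-a/\zeta+O(1)\quad(\zeta\to0),\qquad a>0 .
\]
It has real coefficients and extends to a homeomorphism of the unit circle $\TT$ onto $\partial\Omega$. On $(0,1]$ it increases from $-\infty$ to $\min(\Omega\cap\R)$. If $\Omega\subset\{\Re\omega>0\}$, define $\rho_\Omega\in(0,1)$ by $\Psi(\rho_\Omega)=0$.

For the main examples, a M\"obius map takes the exterior to a sector, which a power takes to a half-plane. With $\beta=\arccos\kappa^{-1}$ this gives (cf.\ \cite{bgt})
\begin{equation}\label{eq:affrate}
\rho_{\Omega_\kappa}=2\sin\frac{\pi\beta}{4\pi-2\beta}=1-\frac{1+o(1)}{c_\star\kappa}.
\end{equation}
For $\Omega_\infty$ it gives $\Psi^{-1}(-s)=\sin(\frac\pi3-\frac23\arctan s)/\sin(\frac\pi3+\frac23\arctan s)$ for $s>0$, and hence
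\begin{equation}\label{eq:slope}
\Psi(r)=-(c_\star+o(1))(1-r)\qquad(r\uparrow1).
\end{equation}

\begin{lemma}[Faber approximation]\label{lem:faber}
Let $0<r<r'<1$. Let $F$ be analytic on and inside the curve $\Psi(r\TT)$, real on the real axis, with $|F|\le1$ on the curve. For each $N$ there is a real polynomial $P$ of degree less than $N$ such that $\|F(M)-P(M)\|\le C_0(r')^N$ for all linear $M\in\FF(\Omega)$. The constant $C_0$ depends only on $\Omega,r,r'$.
\end{lemma}
\begin{proof}
The complexification of $M$ has numerical range in $\Omega$, so $\|(\omega-M)^{-1}\|\le1/\dist(\omega,\Omega)$. The function $G(\zeta)=-\zeta\Psi'(\zeta)(\Psi(\zeta)-M)^{-1}$ is therefore analytic in the unit disc. Its $k$th Taylor coefficient is a real polynomial in $M$ of degree at most $k$. By Cauchy's estimate on $|\zeta|=r/r'$, this coefficient has norm $O((r'/r)^k)$. Now truncate the series for $G$ in
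\[
F(M)=\frac1{2\pi i}\oint_{|\zeta|=r}F(\Psi(\zeta))\,G(\zeta)\,\frac{d\zeta}\zeta .\qedhere
\]
\end{proof}

For $\vartheta_0\in(0,\pi)$ define the closed arcs
\[
A=\{e^{i\vartheta}:|\vartheta|\le\vartheta_0\},\qquad A'=\{e^{i\vartheta}:\vartheta_0\le|\vartheta|\le\pi\}.
\]

\begin{lemma}[two bands]\label{lem:bands}
If $\Omega$ is not a disc, there are $\vartheta_0\in(0,\pi)$ and arcs $A_j\in\{A,A'\}$ such that $d_j(\Psi)>0$ on $\TT\setminus A_j$ for every $j$.
\end{lemma}
\begin{proof}
Number the sets so that $\Psi(1)\in\partial D_1$. For $j\ge2$ the real point $\Psi(1)$ is interior to $D_j$. Otherwise $D_1$ and $D_j$ would be tangent with overlapping interiors, and so nested.

On $\partial D_1$, both $\Re\omega$ and $|\omega|^2$ are affine functions of $\ell=|\omega-\Psi(1)|^2$. So on $\partial D_1$ each condition $\omega\in D_j$, $j\ge2$, is an affine inequality in $\ell$ that is strict at $\ell=0$. It follows that $\Omega\cap\partial D_1$ is an arc $\{\ell\le\ell_0\}$ with $\ell_0>0$, and that $d_j>0$ where $\ell<\ell_0$. This arc is not all of $\partial D_1$, since $\Omega$ is compact, convex and not a disc. Let $A$ be its preimage under $\Psi$, and put $A_1=A$ and $A_j=A'$ for $j\ge2$.
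\end{proof}

\paragraph{Toeplitz operators.}
Let $e_0,e_1,\dots$ be the standard basis of real $\ell^2$, and let $E_k=\operatorname{span}(e_0,\dots,e_k)$. A \emph{symbol} is a function $m(\zeta)=\sum_{j\ge-2}m_j\zeta^j$ with real coefficients such that $\zeta^2m$ is bounded and analytic in the unit disc. Put
\[
(T_mx)_i=\sum_jm_jx_{i+j},\qquad \hat x(\zeta)=\sum_ix_i\zeta^{-i},\qquad z_\rho=(\rho^i)_{i\ge0}\quad(0<\rho<1),
\]
with $x_i=0$ for $i<0$. Integrals without limits are over $\TT$ with normalized arc length. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\inner{T_mx}{y}=\int m\,\hat x\,\overline{\hat y},\qquad
\max\{\|T_mx\|^2,\|T_m^*x\|^2\}\le\int|m|^2|\hat x|^2 .
\end{equation}
Directly from the definition,
\begin{equation}\label{eq:toeplitz}
T_mu\in m_{-2}u_ke_{k+2}+E_{k+1}\quad(u\in E_k),\qquad
T_mz_\rho\in m(\rho)z_\rho+E_1 .
\end{equation}
If $m$ has no pole, then $T_mE_k\subseteq E_k$ and $T_mz_\rho=m(\rho)z_\rho$.

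\section{Two perturbation lemmas}\label{sec:lemmas}
Fix $p\ge1$, $\vartheta_0\in(0,\pi)$ and $\Lambda>0$, and set
\[
n=(2p+1)(p+3)+1,\qquad \mathcal T=\{4\Lambda,8\Lambda,\dots,4n\Lambda\}.
\]
It is essential that $n$ does not depend on $\Lambda$.

\begin{lemma}[shear]\label{lem:shear}
Let $X\subset\R^2$ have at most $2p+1$ points, and let $w\in\R$ and $\eta\ge1/\Lambda$. There are $t\in\mathcal T$ and a $\Lambda^{-1}$-Lipschitz function $\psi\colon\R\to\R$ such that
\[
\psi(q+ts)=s\quad\text{for all }(q,s)\in X,\qquad \psi(we^{\eta t})=0 .
\]
\end{lemma}
\begin{proof}
By piecewise linear interpolation, it suffices to find $t\in\mathcal T$ such that, for all $(q,s),(q',s')\in X$,
\[
|q-q'+t(s-s')|\ge\Lambda|s-s'|\qquad\text{and}\qquad|q+ts-we^{\eta t}|\ge\Lambda|s| .
\]
For each pair of points, the first inequality fails at no more than one $t\in\mathcal T$.

For each point, the second fails at no more than three. Suppose that it fails at $t_1<t_2<t_3<t_4$. Then $s\ne0$, and the function $t\mapsto t+(q-we^{\eta t})/s$ has modulus less than $\Lambda$ at these four points. Its derivative therefore has modulus less than $\frac12$ at some $\tau\in(t_1,t_2)$ and some $\tau'\in(t_3,t_4)$. So $w\eta e^{\eta\tau}/s$ and $w\eta e^{\eta\tau'}/s$ both lie in $(\frac12,\frac32)$. This contradicts $e^{\eta(\tau'-\tau)}\ge e^4$.

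Altogether at most $\binom{2p+1}2+3(2p+1)=n-1$ values of $t$ are excluded.
\end{proof}

The shears are realized by filters. Define
\[
h(\zeta)=\sum_{k\ge1}\frac{\sin k\vartheta_0}{k\sin\vartheta_0}\,\zeta^k,\qquad
g_t=(1-\zeta)e^{th},\qquad f_t=(1-\zeta)e^{-th}.
\]
Comparing Fourier series shows that $\Re h$ is the Poisson integral of $(\pi\mathbf 1_A-\vartheta_0)/(2\sin\vartheta_0)$. In particular, $f_t$ and $g_t$ are bounded. Since $h'(\zeta)=(1-2\zeta\cos\vartheta_0+\zeta^2)^{-1}$, we have $h(r)\ge r/4$ on $[0,1]$. The expansions $g_t=1+(t-1)\zeta+\cdots$ and $f_t=1+\cdots$ give, for $k\ge1$,
\begin{equation}\label{eq:front}
(T_{g_t}u)_{k-1}=(u_{k-1}-u_k)+tu_k\quad(u\in E_k),\qquad
T_{f_t}e_{k+2}\in e_{k+2}+E_{k+1}.
\end{equation}

\begin{definition}\label{def:adm}
Put $W=\exp(4\pi n\Lambda/\sin\vartheta_0)$. A symbol $m$ with $\gamma:=-m_{-2}\ge0$ is \emph{admissible} for $\Omega$ if for every $j$ there is an arc $A_j\in\{A,A'\}$ such that, almost everywhere on $\TT$,
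\begin{equation}\label{eq:adm}
d_j(m)\ge\frac{n\gamma}{\Lambda}\,|1-\zeta|^2\,w_j,\qquad
w_j=\begin{cases}1&\text{on }A_j,\\ W&\text{off }A_j.\end{cases}
\end{equation}
\end{definition}

\begin{lemma}[membership in the class]\label{lem:class}
Let $m$ be admissible for $\Omega$. For $k\ge1$ let $t_k\in\mathcal T$, and let $\psi_k$ be $\Lambda^{-1}$-Lipschitz with $\psi_k(0)=0$. Put
\begin{equation}\label{eq:R}
R(x)=\gamma\sum_{k\ge1}\psi_k\bigl((T_{g_{t_k}}x)_{k-1}\bigr)\,T_{f_{t_k}}e_{k+2}.
\end{equation}
Then $T_m+R$ satisfies \eqref{eq:class} on all of $\ell^2$.
\end{lemma}
\begin{proof}
Write $R=\gamma\sum_{t\in\mathcal T}T_{f_t}\circ\Phi_t\circ T_{g_t}$, where $\Phi_t(\xi)=\sum_{k:\,t_k=t}\psi_k(\xi_{k-1})e_{k+2}$. Each $\Phi_t$ is a $\Lambda^{-1}$-Lipschitz map of $\ell^2$, so \eqref{eq:R} converges.

Fix $j$, and let $h_j$ be the value taken almost everywhere by $\Re h$ on $A_j$. Since $t\le4n\Lambda$ and $|\Re h-h_j|\le\pi/(2\sin\vartheta_0)$,
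\[
|g_t|^2\le e^{2th_j}|1-\zeta|^2w_j,\qquad |f_t|^2\le e^{-2th_j}|1-\zeta|^2w_j .
\]
The factors $e^{\pm2th_j}$ cancel in the next estimate. For $v=x-x'$ and any $y$, \eqref{eq:parseval} and \eqref{eq:adm} give
\begin{align*}
|\inner{R(x)-R(x')}{y}|
&\le\frac\gamma\Lambda\sum_{t\in\mathcal T}\|T_{g_t}v\|\,\|T_{f_t}^*y\|\\
&\le\frac{n\gamma}{2\Lambda}\int|1-\zeta|^2w_j\bigl(|\hat v|^2+|\hat y|^2\bigr)
\le\frac12\int d_j(m)\bigl(|\hat v|^2+|\hat y|^2\bigr).
\end{align*}
If $D_j$ is a half-plane, take $y=v$ and use $\pm\inner{T_mv-c_jv}{v}=\int d_j(m)|\hat v|^2$. If $D_j$ is a disc, add the inequality $\inner{T_mv-c_jv}{y}\le\frac12\int|m-c_j|(|\hat v|^2+|\hat y|^2)$. The right-hand sides sum to $\frac{r_j}2(\|v\|^2+\|y\|^2)$, and the supremum over $\|y\|=\|v\|$ gives \eqref{eq:class}.
\end{proof}

\section{The hard instance}\label{sec:instance}
We first find an admissible symbol that lies strictly below $\Psi$ on $(0,1)$.

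\begin{lemma}[a harder symbol]\label{lem:symbol}
Suppose that $\Omega$ is not a disc, and take $\vartheta_0$ from Lemma~\ref{lem:bands}. For every sufficiently large $\Lambda$ there are $\varepsilon>0$ and an admissible symbol $m$, continuous up to $\TT$, such that
\begin{equation}\label{eq:gain}
0\le(1-\varepsilon)\Psi(r)+\varepsilon\Psi(r^2)-m(r)\le C_1\frac{(1-r)^2}{r^2}\qquad(0<r\le1)
\end{equation}
for some constant $C_1$.
\end{lemma}
\begin{proof}
\emph{Step 1 (definition).} Choose a real $\omega_0$ and $\delta>0$ with $d_j(\omega_0)\ge2\delta$ for all $j$. Choose $\beta\in(0,\frac13]$ with $\tan(\pi\beta/2)\operatorname{diam}\Omega\le\delta$. For $0<\tau<1$ put
\[
\chi(\zeta)=(1-\tau e^{i\vartheta_0}\zeta)^{-\beta}+(1-\tau e^{-i\vartheta_0}\zeta)^{-\beta}.
\]
On the closed disc, $|\arg\chi|\le\pi\beta/2$ and $\Re\chi\ge2^{2/3}\cos\frac\pi6>1$. Moreover $\chi(0)=2$, and $\Re\chi(e^{\pm i\vartheta_0})\to\infty$ as $\tau\uparrow1$. Define
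\[
m(\zeta)=(1-\varepsilon)\Psi(\zeta)+\varepsilon\Psi(\zeta^2)+\varepsilon(2-\zeta-\zeta^{-1})\,\chi(\zeta)\,\bigl(\omega_0-\Psi(\zeta)\bigr).
\]
Then \eqref{eq:gain} holds, because $2-r-r^{-1}=-(1-r)^2/r$ and $\Psi(r)<\omega_0$. The double pole gives $\gamma=3a\varepsilon$, whatever the value of $\tau$.

\medskip\noindent\emph{Step 2 (slack).} On $\TT$ we have $2-\zeta-\zeta^{-1}=|1-\zeta|^2$. With $v=|1-\zeta|^2\Re\chi$, this gives
\[
m=(1-\varepsilon-\varepsilon v)\Psi(\zeta)+\varepsilon\Psi(\zeta^2)+\varepsilon v\,\omega_1,\qquad
\omega_1=\omega_0+i\,\frac{\Im\chi}{\Re\chi}\,(\omega_0-\Psi(\zeta)).
\]
Since $|\omega_1-\omega_0|\le\delta$, we have $d_j(\omega_1)\ge\delta$. If $\varepsilon(1+\max v)\le\frac12$, concavity of $d_j$ yields
\begin{equation}\label{eq:slack}
d_j(m)\ge\tfrac12d_j(\Psi)+\varepsilon\delta\,|1-\zeta|^2\,\Re\chi .
\end{equation}

\medskip\noindent\emph{Step 3 (order of the choices).} First take any $\Lambda\ge3an/\delta$. This fixes $W$, and \eqref{eq:adm} will follow from
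\begin{equation}\label{eq:goal}
d_j(m)\ge\varepsilon\delta|1-\zeta|^2w_j ,
\end{equation}
with the arcs $A_j$ of Lemma~\ref{lem:bands}. On $A_j$, \eqref{eq:goal} follows from \eqref{eq:slack} because $\Re\chi\ge1$. Next choose $\tau$ with $\Re\chi(e^{\pm i\vartheta_0})>W$. Then \eqref{eq:slack} also gives \eqref{eq:goal} on an open neighbourhood of $e^{\pm i\vartheta_0}$ that does not depend on $\varepsilon$. The rest of $\TT$ is compact and disjoint from $A_j$, so $d_j(\Psi)$ has a positive lower bound there. A sufficiently small $\varepsilon$ therefore gives \eqref{eq:goal} on all of $\TT$, for every $j$.
\end{proof}

\begin{proposition}[one coordinate per round]\label{prop:resist}
Let $m$ be admissible for $\Omega$, and let $b\in E_1$, $\omega_0\in\Omega\cap\R$ and $4/\Lambda\le\rho<1$. For every $p$-call method with $x_0=0$ there are a linear isometry $U\colon\ell^2\to\HH$ and a map $R$ of the form \eqref{eq:R}, with $R(z_\rho)=0$, such that
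\begin{equation}\label{eq:B}
B(x)=U\bigl(T_mU^*x-b+R(U^*x)\bigr)+\omega_0(x-UU^*x)
\end{equation}
belongs to $\FF(\Omega)$ and the outputs of the method on $B$ satisfy $U^*x_N\in E_{N+1}$ for all $N$. If this is required only for one given $N$, we may take $\psi_k=0$ for $k>N$.
\end{proposition}
\begin{proof}
Every operator \eqref{eq:B} belongs to $\FF(\Omega)$, by Lemma~\ref{lem:class} and because \eqref{eq:class} is preserved by orthogonal direct sums. We choose the orthonormal vectors $Ue_k$ and the pairs $(t_k,\psi_k)$ while running the method. The vectors $Ue_0$ and $Ue_1$ are arbitrary.

\medskip\noindent\emph{Step 1 (round $k$).} At the start of round $k$, the vectors $Ue_0,\dots,Ue_k$ are fixed. When the method has chosen its points, choose $Ue_{k+1}$ orthogonal to these vectors and to all queries and outputs so far. The later vectors will be chosen in the same way. Hence, for each query $x$ of round $k$, the vector $u=U^*x$ is already determined and lies in $E_k$.

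Let $X$ consist of the origin and the points $(u_{k-1}-u_k,u_k)$ for all queries of rounds $1,\dots,k$. Rounds before $k-1$ contribute only the origin, so $X$ has at most $2p+1$ points. Also
\[
(T_{g_t}z_\rho)_{k-1}=\rho^{k-1}(1-\rho)e^{th(\rho)},\qquad h(\rho)\ge\rho/4\ge1/\Lambda .
\]
By Lemma~\ref{lem:shear} and \eqref{eq:front}, there are $t_k$ and $\psi_k$ with $\psi_k(0)=0$ such that
\begin{equation}\label{eq:interp}
\psi_k\bigl((T_{g_{t_k}}z_\rho)_{k-1}\bigr)=0,\qquad
\psi_k\bigl((T_{g_{t_k}}u)_{k-1}\bigr)=u_k\ \text{ for all queries of rounds }1,\dots,k .
\end{equation}

Let $R_k$ be the sum of the first $k$ terms of \eqref{eq:R}, and let $u$ come from a query of round $k$. By \eqref{eq:front} and \eqref{eq:interp}, $R_k(u)\in\gamma u_ke_{k+2}+E_{k+1}$. By \eqref{eq:toeplitz}, $T_mu\in-\gamma u_ke_{k+2}+E_{k+1}$. Hence
\[
T_mu-b+R_k(u)\in E_{k+1}.
\]
We answer the query by \eqref{eq:B} with $R_k$ in place of $R$. This answer involves only $Ue_0,\dots,Ue_{k+1}$, which have been chosen.

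\medskip\noindent\emph{Step 2 (consistency).} For $l>k$, condition \eqref{eq:interp} at stage $l$ makes the $l$th term of $R(u)$ vanish, because $u_l=0$. So every answer is the true value of the final operator $B$. By \eqref{eq:interp}, $R(z_\rho)=0$. Finally, $x_N$ is orthogonal to $Ue_l$ for all $l\ge N+2$. Setting $\psi_k=0$ for $k>N$ does not change the first $N$ rounds.
\end{proof}

\section{Strong monotonicity: main result and proof}\label{sec:main}
\begin{theorem}[affine operators are worst only for discs]\label{thm:main}
Let $\Omega\subset\{\Re\omega>0\}$ be a region and let $p\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item $\rho_p(\Aff(\Omega))=\rho_\Omega$.
\item If $\Omega$ is a disc, then $\rho_p(\FF(\Omega))=\rho_\Omega$.
\item If $\Omega$ is not a disc, there is $\rho>\rho_\Omega$, depending only on $\Omega$ and $p$, with the following property. For every $p$-call method there is $B\in\FF(\Omega)$, with zero $z\ne x_0$, such that
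\begin{equation}\label{eq:lower}
\|x_N-z\|\ge\rho^{N+2}\,\|x_0-z\|\qquad\text{for all }N .
\end{equation}
\end{enumerate}
In particular, $\rho_p(\FF_\kappa)$ is strictly larger than the affine rate \eqref{eq:affrate} for every $\kappa>1$.
\end{theorem}
\begin{proof}
By translation we may take $x_0=0$.

\medskip\noindent\emph{Step 1 (zeros of admissible symbols are lower bounds).} Suppose that $m$ is admissible and $m(\rho)=0$, where $4/\Lambda\le\rho<1$. By \eqref{eq:toeplitz}, $b=T_mz_\rho$ lies in $E_1$. The operator of Proposition~\ref{prop:resist} then vanishes at $z=Uz_\rho$, and
\[
\|x_N-z\|\ge\|U^*x_N-z_\rho\|\ge\dist(z_\rho,E_{N+1})=\rho^{N+2}\|z\| .
\]
Thus \eqref{eq:lower} holds with this $\rho$.

\medskip\noindent\emph{Step 2 (proof of (a) and (b)).} The symbol $\Psi$ has $\gamma=0$, so it is admissible for all $\Lambda$ and $\vartheta_0$, and the operator \eqref{eq:B} is affine. Step~1 gives $\rho_p(\Aff(\Omega))\ge\rho_\Omega$.

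Conversely, let $B(x)=M(x-z)$ and $\rho_\Omega<r<r'<1$. Apply Lemma~\ref{lem:faber} to a multiple of $1/\omega$. It gives a polynomial $P$ of degree less than $N$ with $\|M^{-1}-P(M)\|=O((r')^N)$, uniformly in $M$. The point $x_N=-P(M)B(0)$ costs $N$ evaluations, and $\|x_N-z\|=O((r')^N)\|z\|$. This proves (a).

If $\Omega$ is the disc with centre $c$ and radius $r$, then $\Psi=c-r/\zeta$ and $\rho_\Omega=r/c$. For every $B\in\FF(\Omega)$ the map $x\mapsto x-B(x)/c$ contracts by this factor, which proves (b).

\medskip\noindent\emph{Step 3 (proof of (c)).} Take $m$ from Lemma~\ref{lem:symbol} with $\Lambda\ge4/\rho_\Omega$. By \eqref{eq:gain},
\[
m(\rho_\Omega)\le\varepsilon\Psi(\rho_\Omega^2)<0<\Psi(1)=m(1).
\]
So $m$ has a zero $\rho\in(\rho_\Omega,1)$, and Step~1 applies.
\end{proof}

To obtain a margin that is uniform in $\kappa$, we apply Lemma~\ref{lem:symbol} once, to the half-disc $\Omega_\infty$, with $\Lambda\ge8$. Call the resulting symbol $m_\infty$ and put $c_p=(1+\varepsilon)c_\star$. By \eqref{eq:slope} and \eqref{eq:gain},
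\begin{equation}\label{eq:cp}
m_\infty(r)=-(c_p+o(1))(1-r)\quad(r\uparrow1),\qquad c_p>c_\star .
\end{equation}

\begin{theorem}[separation of the leading constants]\label{thm:uniform}
For every $p\ge1$,
\[
\liminf_{\kappa\to\infty}\frac{K_p(\FF_\kappa)}{\kappa}\ \ge\ c_p\ >\ c_\star=\lim_{\kappa\to\infty}\frac{K_p(\Aff_\kappa)}{\kappa}.
\]
\end{theorem}
\begin{proof}
The equality follows from Theorem~\ref{thm:main}(a) and \eqref{eq:affrate}. Put $m=\kappa^{-1}+(1-\kappa^{-1})m_\infty$. On $\TT$,
\[
\Re m-\kappa^{-1}=(1-\kappa^{-1})\Re m_\infty,\qquad 1-|m|\ge(1-\kappa^{-1})(1-|m_\infty|).
\]
The coefficient $\gamma$ is also multiplied by $1-\kappa^{-1}$, so $m$ is admissible for $\Omega_\kappa$. By \eqref{eq:cp}, $m$ has a zero $\rho=1-(1+o(1))/(c_p\kappa)$. For large $\kappa$ we have $\rho\ge\frac12\ge4/\Lambda$, and Step~1 of the preceding proof applies.
\end{proof}

\section{Extension to merely monotone operators}\label{sec:gap}
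Let $C$ be the closed unit ball and $x_0=0$. Outputs must now lie in $C$, while queries may lie anywhere. Accuracy is measured by
\[
\Gap(x)=\sup_{y\in C}\inner{B(y)}{x-y}.
\]
Let $G_{N,p}(\mathcal G)$ be the infimum over $p$-call methods of $\sup_{B\in\mathcal G}\Gap(x_N)$. For a ball of radius $D$ and Lipschitz constant $L$, the values below are multiplied by $LD^2$.

\begin{theorem}[separation under mere monotonicity]\label{thm:gap}
For every $p\ge1$,
\[
\liminf_{N\to\infty}N\,G_{N,p}(\FF(\Omega_\infty))\ \ge\ \frac{c_p}2\ >\ \frac{c_\star}2=\lim_{N\to\infty}N\,G_{N,p}(\Aff(\Omega_\infty)).
\]
\end{theorem}
\begin{proof}
\emph{Step 1 (a test point).} Fix a finite sum $Y(s)=\sum_{l\ge1}\beta_le^{-ls}$ with $\|Y\|_{L^2(0,\infty)}<1$. Let $r_l=e^{-l/N}$, and define $y,y'\in\ell^2$ by
\[
y_i=N^{-1/2}Y(i/N),\qquad y'_i=N^{-1/2}Y'(i/N).
\]
Then $y=N^{-1/2}\sum_l\beta_lz_{r_l}$, and $\|y\|\le1$ for large $N$. Put
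\[
v=N^{-1/2}\sum_l\beta_l\,m_\infty(r_l)\,z_{r_l},\qquad b=T_{m_\infty}y-v .
\]
By \eqref{eq:toeplitz}, $b\in E_1$. By \eqref{eq:cp} and the definition of $g_t$, we have in the norm of $\ell^2$
\begin{equation}\label{eq:scaling}
Nv=c_p\,y'+o(1),\qquad N\,T_{g_t}y=-e^{th(1)}y'+o(1)\quad(t\in\mathcal T).
\end{equation}

\medskip\noindent\emph{Step 2 (lower bounds).} Given a method, apply Proposition~\ref{prop:resist} with $m_\infty$, this $b$, $\rho=\frac12$, and $\psi_k=0$ for $k>N$. Let $\Pi$ be the orthogonal projection onto $E_{N+1}$. Testing the gap at $Uy$ gives
\[
\Gap(x_N)\ge\inner{v+R(y)}{U^*x_N-y}\ge-\inner{v}{y}-\|\Pi v\|-2\|R(y)\|.
\]
Here $\|R(y)\|\le(\gamma/\Lambda)\sum_{t\in\mathcal T}\|f_t\|_\infty\|\Pi T_{g_t}y\|$, and this bound does not depend on the method. Riemann sums give $-\inner{y'}{y}\to Y(0)^2/2$ and $\|\Pi y'\|\to\|Y'\|_{L^2(0,1)}$. By \eqref{eq:scaling},
\[
\liminf_{N\to\infty}N\,G_{N,p}(\FF(\Omega_\infty))\ge\frac{c_p}2\,Y(0)^2-C_2\|Y'\|_{L^2(0,1)},
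\]
where $C_2$ does not depend on $Y$.

For any $0<\eta<1$ there is a smooth function on $[0,\infty)$ with compact support, equal to $\eta$ on $[0,1]$ and with $L^2$ norm less than $1$. By the Weierstrass theorem in $C^1$, in the variable $e^{-s}$, this function is a limit of sums $Y$ in $H^1(0,\infty)$. Passing to this limit and letting $\eta\uparrow1$ proves the first inequality. The same argument with $\Psi$ in place of $m_\infty$ has $R=0$, and it gives the lower bound $c_\star/2$ for affine operators.

\medskip\noindent\emph{Step 3 (polynomial approximation of the flow).} Let $\Psi$ be the map of $\Omega_\infty$, and let $P_r$ be the Poisson kernel. The function $\Psi+a/\zeta-a\zeta$ is analytic in the disc, and its real part on $\TT$ is $\Re\Psi$. Hence
\[
-\Re\Psi(re^{i\vartheta})=a(r^{-1}-r)\cos\vartheta-\bigl(P_r*\Re\Psi|_\TT\bigr)(\vartheta).
\]
The function $\Re\Psi(e^{i\vartheta})$ is even and nondecreasing on $[0,\pi]$, and convolution with $P_r$ preserves these properties. So $-\Re\Psi\le-\Psi(r)$ on $r\TT$.

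Fix $c>c_\star$. By \eqref{eq:slope} there are $r<r'<1$ with $\eta:=r'e^{-\Psi(r)/c}<1$. By Lemma~\ref{lem:faber}, for $0\le s\le N/c$ and linear $M\in\FF(\Omega_\infty)$, the operator $e^{-sM}$ is within $O(\eta^N)$ of a polynomial in $M$ of degree at most $N-2$. This estimate is uniform in $s$ and $M$.

\medskip\noindent\emph{Step 4 (affine upper bound).} Let $B(x)=Mx+b$. After $N$ evaluations, $B$ is known on $\mathcal K=\operatorname{span}(b,Mb,\dots,M^{N-2}b)$. Output a minimizer over $\mathcal K\cap C$ of
\[
\Gamma(x)=\sup_{y\in C}\inner{B(x)}{x-y}=\inner{B(x)}{x}+\|B(x)\| .
\]
By monotonicity, $\Gap\le\Gamma$. If $\|b\|\ge N^2$, take $x=-b/\|b\|$. Then $B(x)=-\alpha x+w$ with $w\perp x$, $\|w\|\le1$ and $\alpha\ge N^2-1$, so $\Gamma(x)\le1/(2\alpha)=O(N^{-2})$.

If $\|b\|<N^2$, consider the solution of $\dot x+B(x)+N_C(x)\ni0$ with $x(0)=0$, where $N_C$ is the normal cone. It exists and is Lipschitz \cite[Th\'eor\`eme~3.1]{brezis}. For $y\in C$ it satisfies $\inner{B(x)}{x-y}\le-\frac12\frac d{ds}\|x-y\|^2$, and the left side is convex in $x$. Its mean $\bar x$ over $[0,N/c]$ therefore satisfies $\Gamma(\bar x)\le c/(2N)$.

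Since $C$ is a ball, $\dot x=-Mx-b-\alpha(s)x$ with $\alpha\ge0$, so
\[
x(s)=-\int_0^s\exp\Bigl(-\int_{s'}^s\alpha\Bigr)\,e^{-(s-s')M}b\,ds' .
\]
By Step~3, $\dist(\bar x,\mathcal K)=O(N^3\eta^N)$. The projection of $\bar x$ onto $\mathcal K$ lies in $C$, and $\Gamma$ is $(3+N^2)$-Lipschitz on $C$. Hence $\Gap(x_N)\le(c+o(1))/(2N)$, uniformly in $B$. Let $c\downarrow c_\star$.
\end{proof}

\section{A filter beyond the golden-ratio step}\label{sec:filter}
Let $C=\HH$ and normalize $L=1$. Consider the one-call scheme
\begin{equation}\label{eq:scheme}
x_{k+1}=x_k-\lambda B(u_k),\qquad u_k=x_k+\sum_{i=0}^d\theta_i\,(x_{k-i}-x_{k-i-1}),
\end{equation}
with $x_k=x_0$ for $k<0$. For $d=0$ the rotation allows steps only up to $2\varphi^{-5/2}$, the best weight being $\theta_0=\varphi/2$ \cite[Remark~10.8]{shehu}.

\begin{theorem}[memory passes the golden-ratio step]\label{thm:filter}
There are $\lambda>2\varphi^{-5/2}$, an integer $d$ and real weights $\theta_0,\dots,\theta_d$ with the following properties.
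\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item If $B$ is monotone, $1$-Lipschitz and has a zero, then \eqref{eq:scheme} converges weakly to a zero of $B$.
\item For every $0<\lambda'<\lambda$ and all sufficiently large $\kappa$, there is $C_\kappa$ such that $\|x_k-z\|\le C_\kappa e^{-\lambda'k/\kappa}\|x_0-z\|$ for all $B\in\FF_\kappa$.
\end{enumerate}
Consequently $\limsup_{\kappa\to\infty}K_1(\FF_\kappa)/\kappa\le1/\lambda<\varphi^{5/2}/2$.
\end{theorem}
\begin{proof}
Write $\Theta(\zeta)=\sum_i\theta_i\zeta^i$. We first find $\Theta$, $\alpha>0$, $\nu>0$ and $\lambda>2\varphi^{-5/2}$ such that
\begin{equation}\label{eq:F}
F=\lambda\bigl(1+\alpha|1-\zeta^5|^2\bigr)\bigl(2\Re(\zeta\Theta)-1\bigr)+\nu\bigl(|1-\zeta|^2-\lambda^2|1+(1-\zeta)\Theta|^2\bigr)
\end{equation}
is positive on $\TT$. We then turn this inequality into a Lyapunov function.

\medskip\noindent\emph{Step 1 (perturbing the golden-ratio method).} Let $\theta=\varphi/2$, $\lambda=2\varphi^{-5/2}$ and $\nu=(2\theta-1)/\lambda$. For $\alpha=0$ and $\Theta=\theta$,
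\[
F/\lambda=|1-\zeta|^2\bigl[(2\theta-1)(\lambda^{-2}-\theta-\theta^2)-\theta\bigr]=0 .
\]
Now take $\Theta=\theta+\alpha X$ with a real polynomial $X$. Put $S=2\theta\Re\zeta-1$ and $Q=1-2\varphi^{-2}\zeta+\varphi^{-3}\zeta^2$. On $\TT$,
\[
\zeta-(2\theta-1)(1-\zeta)(1+\theta-\theta\bar\zeta)=\theta(2\theta+1)\,\zeta\overline Q .
\]
Choose $X=QY/(\theta(2\theta+1))$ with a real polynomial $Y$. Expanding \eqref{eq:F} in $\alpha$ gives
\begin{equation}\label{eq:first}
F/\lambda=\alpha|Q|^2\bigl(Z+2\Re(\zeta Y)\bigr)+O(\alpha^2),\qquad Z=\frac{|1-\zeta^5|^2S}{|Q|^2}.
\end{equation}
The zeros of $Q$ have modulus $\varphi^{3/2}>1$, so $Z$ is continuous.

\medskip\noindent\emph{Step 2 (the mean of $Z$ is positive).} Let $\gamma_l=\int\zeta^l|Q|^{-2}=\gamma_{-l}$. Since $\int\zeta^l/Q=0$ for $l\ge1$,
\[
\gamma_l=2\varphi^{-2}\gamma_{l-1}-\varphi^{-3}\gamma_{l-2}\qquad(l\ge1).
\]
Thus $\gamma_1=\varphi^{-1}\gamma_0$ and $\gamma_2=\varphi^{-3}\gamma_0$. The numbers
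\[
a_l=\int\zeta^lS|Q|^{-2}=\theta(\gamma_{l+1}+\gamma_{l-1})-\gamma_l
\]
satisfy the same recurrence for $l\ge2$, with $a_0=0$ and $a_1=\varphi^{-2}\gamma_0>0$. Therefore
\[
a_5=(16\varphi^{-8}-12\varphi^{-7}+\varphi^{-6})a_1=\varphi^{-8}(17-11\varphi)a_1<0,
\]
and $\int Z=2a_0-2a_5>0$.

Choose $Y$ so that $-2\Re(\zeta Y)$ is the nonconstant part of a Fej\'er mean of $Z$ of high order. Then $Z+2\Re(\zeta Y)>0$ on $\TT$. By \eqref{eq:first}, $F>0$ on $\TT$ for small $\alpha>0$. Fix such an $\alpha$. Positivity persists when $\lambda$ is increased slightly, and we fix such a $\lambda$.

\medskip\noindent\emph{Step 3 (Lyapunov inequality).} Let $w_k=B(u_k)$ for $k\ge0$ and $w_k=0$ for $k<0$. Put $\ell=d+6$ and $\Sigma_k=\sum_{i=0}^\ell\|w_{k-i}\|^2$. For $k\ge5$ define
\begin{align*}
J_k&=2\alpha\inner{w_k-w_{k-5}}{u_k-u_{k-5}}+\nu\bigl(\|u_k-u_{k-1}\|^2-\|w_k-w_{k-1}\|^2\bigr),\\
H_k&=2\inner{w_k}{x_k-u_k}-\lambda\|w_k\|^2-J_k .
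\end{align*}
By monotonicity and the Lipschitz bound, $J_k\ge0$. For a zero $z$ of $B$,
\[
\lambda^{-1}\bigl(\|x_{k+1}-z\|^2-\|x_k-z\|^2\bigr)=-2\inner{w_k}{u_k-z}-J_k-H_k .
\]
By \eqref{eq:scheme}, $H_k=\sum_{i,j=0}^\ell q_{ij}\inner{w_{k-i}}{w_{k-j}}$ with a fixed symmetric matrix $(q_{ij})$. If $\zeta$ denotes the delay, then $x-u=\lambda\zeta\Theta w$ and $(1-\zeta)u=-\lambda\zeta(1+(1-\zeta)\Theta)w$. Substitution shows that the associated function $\sum q_{ij}\zeta^{i-j}$ is exactly $F$.

By the Fej\'er--Riesz theorem, $F=(\ell+1)\beta+|\sum_{i=0}^\ell b_i\zeta^i|^2$ with $\beta>0$ and real $b_i$. The matrix of the form $H_k-\beta\Sigma_k-\|\sum_ib_iw_{k-i}\|^2$ then has zero sum along every diagonal. Taking partial sums along the diagonals writes this form as $\Delta_{k+1}-\Delta_k$, where $\Delta_k$ is a fixed quadratic form in $w_{k-1},\dots,w_{k-\ell}$. With $V_k=\lambda^{-1}\|x_k-z\|^2+\Delta_k$ we obtain
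\begin{equation}\label{eq:lyap}
V_{k+1}\le V_k-2\inner{w_k}{u_k-z}-J_k-\beta\Sigma_k .
\end{equation}
This inequality is algebraic. It holds when \eqref{eq:scheme} is driven by arbitrary vectors $w_k$ in place of $B(u_k)$.

\medskip\noindent\emph{Step 4 ($V_k$ is nonnegative).} Fix $k\ge5$ and a small $\delta>0$. Continue the run from time $k$ with $w_l=(1-\delta)^{l-k}B(u_l)$, which does not change $V_k$. For $l\ge k$ and $1\le i\le5$,
\[
\bigl\|w_l-w_{l-i}-(1-\delta)^{l-k}\bigl(B(u_l)-B(u_{l-i})\bigr)\bigr\|\le5\delta\|w_{l-i}\|,
\qquad \|u_l-u_{l-i}\|=O(\sqrt{\Sigma_l}).
\]
Hence $J_l\ge-O(\delta)\Sigma_l$. Since $\inner{w_l}{u_l-z}\ge0$, \eqref{eq:lyap} shows that $V_l$ is nonincreasing for small $\delta$.

At step $l$, the quantity $\max_{i\le l}\|x_i-z\|$ grows by a factor of at most $1+O((1-\delta)^{l-k})$. So the continued run is bounded, $w_l\to0$ and $\Delta_l\to0$. Thus $V_k\ge\liminf_lV_l\ge0$.

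\medskip\noindent\emph{Step 5 (convergence).} Return to the true run. By \eqref{eq:lyap} and Step~4, $V_k$ converges and $\sum_k\Sigma_k<\infty$. Hence $B(u_k)\to0$, $u_k-x_k\to0$, and $\|x_k-z\|$ converges for every zero $z$. Weak cluster points are zeros by maximal monotonicity, and Opial's lemma gives (a).

If $B\in\FF_\kappa$, then $\inner{w_k}{u_k-z}\ge\kappa^{-1}\|u_k-z\|^2$. By Young's inequality, $\|u_k-z\|^2\ge\lambda'V_k-C_3\Sigma_k$, with $C_3$ independent of $\kappa$ and $B$. For large $\kappa$, \eqref{eq:lyap} therefore gives
\[
0\le V_{k+1}\le(1-2\lambda'/\kappa)V_k-\tfrac\beta2\Sigma_k .
\]
So $\frac\beta2\Sigma_k\le V_k\le e^{-2\lambda'(k-5)/\kappa}V_5$. Since $V_5=O(\|x_0-z\|^2)$ and $\|x_k-z\|\le\kappa\|w_k\|+O(\sqrt{\Sigma_k})$, this proves (b).
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}
\paragraph{What the separation means.}
No lower bound built from affine operators can give the exact deterministic complexity of the monotone Lipschitz classes considered here. This does not contradict the conjecture in \cite{shehu} on the threshold of the reflected method. A particular method may have an affine worst case. A method that attains the optimal affine rate on $\Aff_\kappa$ cannot retain that rate on $\FF_\kappa$.

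\paragraph{Limitations.}
The margin $\varepsilon$ in Lemma~\ref{lem:symbol} is less than $1/W$, and the gain in Theorem~\ref{thm:filter} also comes from a small perturbation. We have not optimized either. The hard operator is chosen after the method, so the lower bounds do not cover randomized methods. Theorem~\ref{thm:filter} is proved only for $C=\HH$.

\begin{openproblem}
Does $K_1(\FF_\kappa)/\kappa$ converge as $\kappa\to\infty$, and where in the interval \eqref{eq:summary} is the limit?
\end{openproblem}
\begin{openproblem}
Can a randomized method attain the affine rate on $\FF_\kappa$? Does a similar separation hold for convex--concave saddle-point problems?
\end{openproblem}

\section{Conclusion}
For deterministic methods, nonlinear monotone Lipschitz problems are strictly harder than affine ones, with or without strong monotonicity. Among strongly monotone classes defined by finitely many discs and half-planes, the two rates agree only when the class is given by a single disc. For unconstrained strongly monotone Lipschitz problems, the leading constant of the optimal one-call complexity lies strictly between the affine value $3\sqrt3/4$ and the golden-ratio value $\varphi^{5/2}/2$.

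\end{document}
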